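# Data Augmentation for Multivariate Regression with I.I.D. Student's $t$ Shocks: A Large-Sample Spectral Gap in Every Dimension for $\nu\ge4$, but Not for $\nu=3$

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a multivariate linear regression model whose error is an unknown invertible matrix times a vector of iid Student's $t$ shocks with $\nu$ degrees of freedom. Under the usual improper prior, the posterior can be explored by a row-by-row data augmentation algorithm that randomly relabels the shocks. We study its spectral gap as the sample size $n$ grows with the dimensions fixed. The data come from the model, and the covariates are iid with finite second moments and no mass on proper subspaces. If $\nu\ge4$, then in every dimension the gap stays bounded away from zero. If $2<\nu\le3$, then in every sufficiently large dimension it is exponentially small in $n$.

The first statement rests on a theorem about independent component analysis. Suppose the sources are iid and are logistic, Laplace, or Student's $t$ with $\nu\ge4$, and the fitted density is logistic or Student's $t$. Then the population log-likelihood has no spurious local maximum on the general linear group, in any dimension. The second statement rests on spurious maxima built from finite projective planes.

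## 1 Introduction

Suppose that $d$-dimensional responses $Y_1,\dots,Y_n$ follow the model
$$Y_i=\beta^Tx_i+B\varepsilon_i .\tag{1}$$
Here $x_i\in\mathbb R^p$ is a covariate vector, and the $p\times d$ matrix $\beta$ and the invertible $d\times d$ matrix $B$ are unknown. The $nd$ coordinates of $\varepsilon_1,\dots,\varepsilon_n$ are iid with density
$$f(t)=\int_0^\infty\sqrt{\frac{u}{2\pi}}\,e^{-ut^2/2}\,h(u)\,du,$$
for a mixing density $h$. The choice $h=\mathrm{Gamma}(\nu/2,\nu/2)$ gives Student's $t_\nu$.

Qin and Hobert (2015), hereafter Q&H, pass from one response to several by letting the coordinates of $\varepsilon_i$ share one mixing variable. The error is then spherical, and only $\Sigma=BB^T$ can be estimated. In (1) each coordinate, or *shock*, has its own mixing variable. This identifies $B$ up to the order and signs of its columns (Comon, 1994). For that reason, errors of this kind underlie independent component analysis (ICA) and non-Gaussian structural vector autoregressions (Gouriéroux, Monfort and Renne, 2017; Brunnermeier et al., 2021). The price is a likelihood that depends on a rotation and might have false modes.

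We keep the prior of Q&H, which is flat in $\beta$ and proportional to $|\Sigma|^{-a}$, and we give the orthogonal factor of $B$ the uniform distribution. Let $W=B^{-1}$ have rows $w_j^T$, and let $V=W^{-T}$ have rows $v_j^T$. Put
$$\theta_j=(w_j,\beta w_j),\qquad \lambda_i=(y_i,-x_i),\qquad \tilde v_j=(v_j,0),$$
all in $\mathbb R^{d+p}$. The posterior density of $\Theta=(\theta_1,\dots,\theta_d)$ is
$$\pi_n(\Theta)\propto|\det W|^{n'}\prod_{j=1}^d\prod_{i=1}^nf(\theta_j^T\lambda_i),\qquad n'=n-p+2a-2d-1.$$
For $t_\nu$ shocks, the data augmentation (DA) algorithm combines gamma latent variables with the row update of Waggoner and Zha (2003). The Appendix describes the draw in Step 3.

---

**One iteration of the DA algorithm:**

1. Choose $j$ uniformly from $\{1,\dots,d\}$.
2. Draw $z_i\sim\mathrm{Gamma}\big(\frac{\nu+1}2,\frac{\nu+(\theta_j^T\lambda_i)^2}2\big)$ independently for $i\le n$, and set $S=\sum_iz_i\lambda_i\lambda_i^T$.
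3. Replace $\theta_j$ by a draw from the density proportional to $|\tilde v_j^T\theta|^{n'}e^{-\theta^TS\theta/2}$.
4. Apply a uniformly random signed permutation to $\theta_1,\dots,\theta_d$.

---

Step 4 only relabels the shocks. The Markov operator is self-adjoint and positive semidefinite on $L^2(\pi_n)$. Let $\mathrm{gap}_n$ be one minus its norm on the functions with mean zero. A positive gap gives geometric ergodicity from almost every start (Roberts and Rosenthal, 1997). It also gives central limit theorems in which the asymptotic variance is at most $2/\mathrm{gap}_n$ times the posterior variance.

We ask whether this guarantee survives as data accumulate. Our assumptions are as follows.

- **(A1)** The $x_i$ are iid and independent of the shocks, $E|x_1|^2<\infty$, and $P(\delta^Tx_1=0)=0$ for every $\delta\ne0$.
- **(A2)** The responses follow (1), with fixed $(\beta,B)$ and $t_\nu$ shocks.

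The last part of (A1) holds for an intercept together with covariates that have a joint density.

**Theorem 1.** *Fix $d$, $p$, $a$ and $\nu>2$, and assume (A1) and (A2). With probability one, the posterior is proper for all large $n$ and the following hold.*

*(a) If $\nu\ge4$, then $\liminf_n\mathrm{gap}_n>0$.*

*(b) If $2<\nu\le3$ and $d$ is at least a finite number $d_0(\nu)$, then $\limsup_n n^{-1}\log\mathrm{gap}_n<0$.*

So among integer degrees of freedom that give a finite variance, $\nu=3$ is the only one for which the gap can collapse.

The difference comes from the population likelihood. Let $e^{-U}$ be the density fitted to each shock, which need not equal $f$. Choose coordinates in which the true $B$ is the identity, and define
$$L(W)=\sum_{j=1}^dE\,U(w_j^T\varepsilon_1)-\log|\det W|,\qquad W\in GL_d(\mathbb R).$$
A critical point of $L$ is a *nondegenerate minimum* if its Hessian is positive definite. It is a *strict saddle* if its Hessian has a negative eigenvalue.

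We say that $U$ satisfies **condition $\mathcal U$** if
$$U(t)=U(0)+\int_0^\infty\big(1-e^{-\rho t^2/2}\big)\frac{\kappa(\rho)}{\rho}\,d\rho,$$
where $\kappa\ge0$ is nonincreasing and integrable, and $\kappa(0+)>1/2$. Every $t_\nu$ density qualifies, with $\kappa(\rho)=\frac{\nu+1}2e^{-\nu\rho/2}$. So does the logistic density, with $\kappa(\rho)=2\sum_{l\ge1}e^{-(2l-1)^2\pi^2\rho/2}$. In the logistic case, $-L$ is the Infomax criterion of Bell and Sejnowski (1995).

For the true mixing density, let $Z\sim h$, suppose that $EZ^{-1}<\infty$, and put $\tau=Z^{-1}/EZ^{-1}$. For $u>0$ define
$$q(u)=\frac{E\,\tau e^{-u\tau}}{E\,e^{-u\tau}},\qquad \eta(u)=uq(u),\qquad \xi(u)=-\frac{uq'(u)}{q(u)},\qquad \gamma(u)=-\frac{2uq'(u)}{1-q(u)}.$$
The function $q$ decreases strictly from $q(0)=1$. We say that $h$ satisfies **condition $\mathcal B$** if

- **(B1)** $\xi$ is nondecreasing and at most 1, and
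- **(B2)** for some $\gamma_0\in[0,1]$, we have $\eta+(\frac12+\gamma_0)\gamma\ge1+\frac12\gamma_0^2$ on $(0,\infty)$.

**Theorem 2.** *Suppose that $U$ satisfies $\mathcal U$ and $h$ satisfies $\mathcal B$. There is a $w_*>0$ such that, for every $d$, the signed permutation matrices multiplied by $w_*$ are nondegenerate minima of $L$, and every other critical point is a strict saddle. Condition $\mathcal B$ holds for logistic shocks, Laplace shocks, and $t_\nu$ shocks with $\nu\ge4$.*

**Theorem 3.** *Let the true and fitted densities both be $t_\nu$, with $2<\nu\le3$. For all sufficiently large $d$, $L$ has a nondegenerate minimum in which some row has more than one nonzero entry.*

**Remark 1.** For $d=1$, the chain induced on $(\beta,\Sigma)$ is that of Q&H. Their theorem, like those of Roy and Hobert (2010) and Hobert et al. (2018), needs $\nu>n-p+2$ for $t_\nu$ errors under the standard prior. Hamura (2024) replaces this by a data-dependent condition. These results concern a shared mixing variable and a fixed $n$. Large-sample bounds based on posterior normality, such as those of Ascolani and Zanella (2024), use warm or feasible starts and do not detect modes of small posterior mass. The spectral gap does detect them.

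**Remark 2.** Local stability of the separating solutions is classical (Amari, Chen and Cichocki, 1997). Global results are known for fourth-order criteria (Delfosse and Loubaton, 1995; Ge et al., 2015), and for extracting one strongly super-Gaussian source (Palmer, Kreutz-Delgado and Makeig, 2010). Spurious likelihood maxima are known for multimodal sources (Ge and Ma, 2010). We know of no earlier theorem that excludes spurious maxima of the full likelihood in all dimensions.

Two of our devices have precedents. Zhai et al. (2020) posed the analogous question for the entrywise $\ell^4$ norm on the orthogonal group. We recall that a perturbation built on a largest entry has since been used for that problem, though we cannot give a reference, and we claim no priority for the idea. Banica, Nechita and Życzkowski (2012) used projective planes to build local maxima of the $\ell^1$ norm on the orthogonal group.

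**Remark 3.** The range $3<\nu<4$ is left open, as are shocks with different distributions and lagged responses among the covariates. We do not estimate $d_0(\nu)$, or the dependence on $d$ of the limit inferior in Theorem 1(a). Part (b) concerns the spectral gap. It does not say that a chain started near the true parameter is slow.

## 2 Proof of the main result

We first reduce Theorem 1 to statements about $L$, and then prove Theorems 2 and 3.

### 2.1 From critical points to the spectral gap

**Proposition 1.** *Assume (A1) and (A2) with $\nu>2$, and let $U=-\log f$. Almost surely, the posterior is proper for all large $n$ and the following hold.*

*(a) Suppose that the nondegenerate minima of $L$ form one orbit under signed row permutations, and that all other critical points are strict saddles. Then $\liminf_n\mathrm{gap}_n>0$.*

*(b) If $L$ has nondegenerate minima in two different orbits, then $\limsup_nn^{-1}\log\mathrm{gap}_n<0$.*

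The proof combines three standard methods: a Lyapunov inequality (Bakry et al., 2008), semiclassical localization (Simon, 1983), and isoperimetry with close coupling (Lovász, 1999). Menz and Schlichting (2014) prove related inequalities for diffusions with Morse potentials.

*Proof.* A common linear change of the $\theta_j$ reduces matters to $\beta=0$ and $B=I$. Thus $\lambda_i=(\varepsilon_i,-x_i)$. Fix a data sequence outside a null set and take $n$ large. The positive constants $c$ and $C$ do not depend on $n$.

Let $K$ be the kernel of Steps 1–3. It commutes with signed row permutations, and $\mathrm{gap}_n$ is its gap on the functions that are *invariant* under them. Write $\Psi(A)=\int_AK(\Theta,A^c)\,\pi_n(d\Theta)$. The inequality of Lawler and Sokal (1988), applied to the quotient chain, gives
$$\frac{\psi_*^2}8\le\mathrm{gap}_n\le2\psi_*,\qquad \psi_*=\inf_{A\text{ invariant}}\frac{\Psi(A)}{\min\{\pi_n(A),\pi_n(A^c)\}}.\tag{2}$$

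Write $\pi_n\propto e^{-nL_n}$. Since $U''$ is bounded and $E|\lambda_1|^2<\infty$, the uniform law of large numbers shows that $L_n$ and its first two derivatives converge locally uniformly to those of
$$\mathcal L(\Theta)=\sum_jE\,U(\theta_j^T\lambda_1)-\log|\det W|.$$

Put $\theta_j=(w_j,\delta_j)$. The variable $w_j^T\varepsilon_1$ is symmetric and strictly unimodal, and $U'$ is odd and positive on $(0,\infty)$. Hence $t\,EU'(t+w_j^T\varepsilon_1)>0$ for $t\neq0$, and $EU''(w_j^T\varepsilon_1)>0$. It follows that every critical point of $\mathcal L$ has all $\delta_j=0$. There the mixed derivatives in $(W,\delta)$ vanish by symmetry, and the $\delta$ block of the Hessian is positive definite. So the critical points of $\mathcal L$ correspond to those of $L$ and have the same types.

The critical points lie in a compact subset of $\{\det W\ne0\}$. Indeed, at a critical point $v_j=E[U'(w_j^T\varepsilon_1)\varepsilon_1]$ is bounded. Also $E[w_j^T\varepsilon_1U'(w_j^T\varepsilon_1)]=1$, whereas this expectation tends to $\nu+1$ as $|w_j|\to\infty$.

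**Part I: Drift.** The law of $\lambda_1$ gives no mass to proper subspaces. By compactness of the sphere and the Glivenko–Cantelli theorem for slabs, each $\epsilon>0$ has a $c>0$ such that
$$\#\{i:|\theta^T\lambda_i|<c|\theta|\}\le\epsilon n\quad\text{for all }\theta.\tag{3}$$
Define $g(\theta)=\prod_i\{\nu+(\theta^T\lambda_i)^2\}^{1/n}$. Then
$$(c|\theta|)^{2(1-\epsilon)}\le g(\theta)\le\nu+C|\theta|^2.$$
The unnormalized posterior is at most a multiple of $\prod_j|\theta_j|^{n'}g(\theta_j)^{-n(\nu+1)/2}$, so it is integrable. Letting $n\to\infty$ in the same bound shows that $\mathcal L$ has compact sublevel sets.

Suppose that the row $\theta=\theta_j$ is updated to $\theta'$. Write $t_i=\theta^T\lambda_i$ and $z_i=\zeta_i/(\nu+t_i^2)$, where the $\zeta_i$ are iid $\chi^2_{\nu+1}$. The arithmetic–geometric mean inequality gives
$$\frac{g(\theta')}{g(\theta)}\le\frac{\nu\sum_iz_i+\theta'^TS\theta'}{n\prod_i\zeta_i^{1/n}}.$$
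Here $\theta'^TS\theta'\sim\chi^2_{n'+d+p}$ independently of $z$. The variable $\prod_i\zeta_i^{-1/n}$ has mean at most $E\zeta_1^{-1}=1/(\nu-1)$, and it is negatively correlated with each $\zeta_i$. Thus
$$E\,g(\theta')\le\frac{g(\theta)}{\nu-1}\Big[\frac{\nu(\nu+1)}n\sum_i\frac1{\nu+t_i^2}+\frac{n'+d+p}n\Big].$$
Since $\nu>2$, (3) with a small $\epsilon$ yields $Eg(\theta')\le(1-c)g(\theta)+C$.

The same update multiplies $(\det W)^2$ by $\chi^2_{n'+1}\,\tilde v_j^TS^{-1}\tilde v_j$, where the two factors are independent. Because $\tilde v_j^T\theta=1$ and $\theta^TS\theta\le\sum_i\zeta_i$,
$$\tilde v_j^TS^{-1}\tilde v_j\ge\max\Big\{\frac1{\sum_i\zeta_i},\frac{|v_j|^2}{\operatorname{tr}S}\Big\}.$$
For $0<\sigma<1$, Jensen's inequality shows that the expected factor multiplying $|\det W|^{-2\sigma}$ is at most $C^\sigma\min\{1,|v_j|^{-2\sigma}\}$. Choose $\sigma$ so that $C^\sigma(1-\frac1{2d})<1$. If $\max_j|v_j|^{2\sigma}\ge2$, averaging over $j$ gives a contraction. Otherwise $|\det W|^{-2\sigma}$ is bounded.

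Therefore $\mathcal V=\sum_jg(\theta_j)+|\det W|^{-2\sigma}\ge1$ satisfies
$$K\mathcal V\le(1-c)\mathcal V+C.\tag{4}$$
Uniformly in $n$, $\mathcal V$ is bounded on compact sets, and each of its sublevel sets lies in a compact set.

Choose $\Omega=\{\mathcal L\le\ell\}$ so large that its interior contains $\{\mathcal V\le2C/c\}$ and all critical points. By reversibility and the inequality $t+t^{-1}\ge2$,
$$\int_A\frac{K\mathcal V}{\mathcal V}\,d\pi_n\ge\int_AK(\Theta,A)\,\pi_n(d\Theta)=\pi_n(A)-\Psi(A).$$
Together with (4), this gives
$$\pi_n(A)\le C\{\Psi(A)+\pi_n(A\cap\Omega)\}.\tag{5}$$

**Part II: A Poincaré inequality.** Assume the hypothesis of (a), and let $\pi_\Omega$ be $\pi_n$ conditioned on $\Omega$. We claim that every invariant Lipschitz function $G$ satisfies
$$\operatorname{Var}_{\pi_\Omega}(G)\le\frac Cn\int|\nabla G|^2\,d\pi_\Omega.\tag{6}$$
Cover $\Omega$ by a finite invariant family of open sets of the three types below. Take a subordinate invariant family of smooth functions $\chi_k$ with $\sum_k\chi_k^2=1$ on $\Omega$. Put $H=\chi_kG$. All integrals are against $\pi_\Omega$.

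*Balls around the minima, on which $\nabla^2L_n\succeq cI$.* These balls form one orbit. After subtracting a constant from $G$, we therefore have $\int H=0$ for all of them. The Poincaré inequality for a strongly log-concave density on a convex set (Brascamp and Lieb, 1976) gives $cn\int H^2\le\int|\nabla H|^2$.

*Interior balls on which $\partial_u^2L_n\le-c$ for a fixed unit vector $u$.* These cover the strict saddles. Integration by parts gives
$$\int(\partial_uH)^2=\int(\partial_uH-nH\partial_uL_n)^2-n\int H^2\partial_u^2L_n\ge cn\int H^2.$$

*A set on which $\nabla\mathcal L\cdot\nabla L_n\ge c$.* This covers the rest of $\Omega$, including its boundary. Apply the divergence theorem to $H^2e^{-nL_n}\nabla\mathcal L$. The boundary flux is nonnegative, so
$$cn\int H^2\le\int\big(2H\nabla H\cdot\nabla\mathcal L+H^2\operatorname{div}\nabla\mathcal L\big)\le C\int\big(H^2+|\nabla H|^2\big).$$

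Summing over $k$ gives $cn\int G^2\le C\int(G^2+|\nabla G|^2)$, and (6) follows for large $n$.

**Part III: Conductance.** Take two states in $\Omega$ at distance at most $\delta/\sqrt n$. From each, update rows $1,\dots,d$ in order. We show that, for a small fixed $\delta$, the results can be coupled to agree with probability at least $1/2$.

By (4) and Markov's inequality, the first sweep stays in a fixed compact set with probability at least $7/8$. Its matrices $S$ all satisfy $cnI\preceq S\preceq CnI$ with probability at least $7/8$. The upper bound follows from Markov's inequality. The lower bound follows by keeping only the terms with $|\lambda_i|$ below a large constant. By Bernstein's inequality, it fails with probability at most $e^{-cn}$.

Suppose that the first $j-1$ rows have been matched. The function $t\mapsto\log(\nu+t^2)$ is Lipschitz, so the two laws of $z$ have squared Hellinger distance at most $C\delta^2n^{-1}\sum_i|\lambda_i|^2\le C\delta^2$. Given a common $z$, and on the events just described, the Appendix bounds the total variation distance between the two row draws by $C\delta$. The coupling thus fails with probability at most $1/4+C\delta\le1/2$.

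The two $d$-step laws of $K$ consequently overlap by at least $\epsilon_0=d^{-d}/2$. For an invariant set $A$, define
$$A_1=\{\Theta\in A\cap\Omega:K^d(\Theta,A^c)<\epsilon_0/2\},\qquad A_2=\{\Theta\in\Omega\setminus A:K^d(\Theta,A)<\epsilon_0/2\},$$
and let $A_3=\Omega\setminus(A_1\cup A_2)$. The sets $A_1$ and $A_2$ are at least $\delta/\sqrt n$ apart. By stationarity, $\pi_n(A_3)\le4d\,\Psi(A)/\epsilon_0$.

Applying (6) to $G=\min\{1,\sqrt n\operatorname{dist}(\cdot,A_1)/\delta\}$ gives $\pi_\Omega(A_1)\pi_\Omega(A_2)\le C\pi_\Omega(A_3)$. Hence
$$\min\{\pi_n(A\cap\Omega),\pi_n(\Omega\setminus A)\}\le C\pi_n(A_3)\le C\Psi(A).$$
By (5), applied to $A$ or to $A^c$, we get $\psi_*\ge c$. Now (2) proves (a).

**Part IV: Slow escape from a minimum.** Let $\Theta^*$ be a nondegenerate minimum of $\mathcal L$, and fix a small $\epsilon>0$. We claim that, from any state close enough to $\Theta^*$, the updated row $\theta'$ lies within $C\epsilon$ of $\theta$ or $-\theta$, except with probability exponentially small in $n$. Here $C$ does not depend on $\epsilon$.

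Choose $R$ with $E[(1+|\lambda_1|)1\{|\lambda_1|>R\}]\le\epsilon^2$, and let $I_R=\{i:|\lambda_i|>R\}$. We have $Ez_it_i=U'(t_i)$, and at $\Theta^*$ we have $E[U'(\theta_j^T\lambda_1)\lambda_1]=\tilde v_j$. Bernstein's inequality therefore shows that, outside an event of exponentially small probability,
$$S\succeq cnI,\qquad\Big|\frac1n\sum_{i\notin I_R}z_it_i\lambda_i-\tilde v_j\Big|\le C\epsilon,\qquad\sum_{i\in I_R}\zeta_i\le C\epsilon^2n.$$
By Cauchy–Schwarz,
$$\Big|S^{-1/2}\sum_{i\in I_R}z_it_i\lambda_i\Big|^2\le\sum_{i\in I_R}z_it_i^2\le\sum_{i\in I_R}\zeta_i.$$
Since $S\theta=\sum_iz_it_i\lambda_i$, the vectors $n^{-1/2}S^{1/2}\theta$ and $n^{1/2}S^{-1/2}\tilde v_j$ differ by at most $C\epsilon$. Their inner product is 1, so both have length $1+O(\epsilon)$. The claim now follows from the representation in the Appendix.

Let $A$ be the orbit of a ball around $\Theta^*$ on which $\mathcal L$ is strictly convex. Let $A'$ be the orbit of a sufficiently small concentric ball. The claim gives $K(\Theta,A^c)\le e^{-cn}$ on $A'$. Uniform convergence of $L_n$ gives $\pi_n(A\setminus A')\le e^{-cn}\pi_n(A)$. So $\Psi(A)\le2e^{-cn}\pi_n(A)$.

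Under the hypothesis of (b) there are two disjoint such sets, and one of them has mass at most $1/2$. Now (2) proves (b). ∎

### 2.2 The critical points of the population likelihood

Assume $\mathcal U$ and $EZ^{-1}<\infty$. After rescaling $W$, we may take $EZ^{-1}=1$. Let $\varphi(u)=-\log Ee^{-u\tau}$, so that $\varphi'=q$.

Put $m(s)=2E\,\kappa(2s/\zeta)$ with $\zeta\sim\chi^2_1$. The function $m$ is positive, nonincreasing and integrable, and $m(0+)>1$. For a row $w\in\mathbb R^d$, define
$$\Phi(s)=\sum_b\varphi(sw_b^2),\qquad M(s)=m(s)e^{-\Phi(s)}.$$
Write $q_b,\gamma_b,\eta_b$ for $q,\gamma,\eta$ evaluated at $sw_b^2$. Unmarked integrals are over $s\in(0,\infty)$.

Given the mixing variables, $w^T\varepsilon_1$ is normal with variance $\sum_bw_b^2\tau_b$. Hence
$$F(w):=E\,U(w^T\varepsilon_1)=U(0)+\frac12\int\big(1-e^{-\Phi(s)}\big)\frac{m(s)}s\,ds.$$
Set
$$\mu=\int M,\qquad c_b=\int q_bM,\qquad\tilde c_b=c_b-\int(1-q_b)\gamma_bM,$$
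where the last integral is read as zero if $w_b=0$. Then $\tilde c_b\le c_b\le\mu$, and the inequalities are strict exactly when $w_b\ne0$.

Since $E\tau=1$ and $uE\tau^2e^{-u\tau}\le1$, we may differentiate twice under the integral:
$$\partial_bF=w_bc_b,\qquad x^T\nabla^2F\,x=\sum_b\tilde c_bx_b^2-R(x),\qquad R(x)=2\int s\Big(\sum_bx_bw_bq_b\Big)^2M.\tag{7}$$
We shall use the quantities
$$P_b=w_b^2c_b,\qquad D_b=w_b^2(\mu-c_b),\qquad G_b=w_b^2(c_b-\tilde c_b).$$
Integration by parts gives
$$\sum_bP_b=\int\Phi'M=\int\big(1-e^{-\Phi(s)}\big)\,(-dm(s)).\tag{8}$$
Along any ray in $w$, this increases from 0 to $m(0+)$ with positive derivative.

For a matrix $W$, add a row index to these quantities. Then $W$ is critical exactly when $v_{jb}=w_{jb}c_{jb}$ for all $j$ and $b$. In that case $P_{jb}=w_{jb}v_{jb}$, so *the matrix $(P_{jb})$ is doubly stochastic*. The Hessian of $L$ in a direction $\Delta$ with rows $\Delta_j^T$ is
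$$Q(\Delta)=\sum_j\Delta_j^T\nabla^2F(w_j)\Delta_j+\sum_{j,l}(\Delta_j^Tv_l)(\Delta_l^Tv_j).\tag{9}$$

**Lemma 1.** *The critical points with one nonzero entry per row are the signed permutation matrices multiplied by a number $w_*>0$. They are nondegenerate minima.*

*Proof.* By (8), the equation $w^2c=1$ for a row with one nonzero entry has a unique positive root $w_*$. At $W=w_*I$, the diagonal entries of $\Delta$ enter (9) with coefficient $\partial_j^2F+c$. This is positive because (8) has positive derivative. Each off-diagonal pair contributes $\mu(\Delta_{jl}^2+\Delta_{lj}^2)+2c\,\Delta_{jl}\Delta_{lj}$, and $c<\mu$. ∎

The next lemma is the only place where condition $\mathcal B$ is used.

**Lemma 2.** *Assume $\mathcal B$. Let $w$ satisfy $\sum_bP_b=1$, and let $k$ maximize $|w_k|$. Then $G_b\ge(1-P_k)D_b$ for every $b$.*

*Proof.* We may assume that $w_b\ne0$. Since $\xi\le1$, the function $\eta$ is nondecreasing, so $w_b^2q_b\le w_k^2q_k$. Since $\xi$ is nondecreasing, each ratio $q_l/q_k$ is nondecreasing in $s$. Hence $w_k^2q_k/\Phi'$ is nonincreasing. Its mean under the probability density $\Phi'M$ is $P_k$.

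The function $T(s)=s(1-q_b)$ is increasing. Chebyshev's association inequality gives the second step in
$$\int Tw_b^2q_bM\le\int Tw_k^2q_kM\le P_k\int T\Phi'M\le P_k\int T'M.$$
For the last step, note that $m$ is a mixture of indicators of intervals $(0,t)$, and that
$$\int_0^t(T'-T\Phi')e^{-\Phi}=T(t)e^{-\Phi(t)}\ge0.$$

We have $Tw_b^2q_b=(1-q_b)\eta_b$ and $T'=(1-q_b)(1+\gamma_b/2)$. Let $\bar\eta$ and $\bar\gamma=G_b/D_b$ be the means of $\eta_b$ and $\gamma_b$ under the density proportional to $(1-q_b)M$. We have shown that $\bar\eta\le P_k(1+\bar\gamma/2)$. On the other hand, (B2) gives
$$\bar\eta\ge1+\tfrac12\gamma_0^2-(\tfrac12+\gamma_0)\bar\gamma=(1-\bar\gamma)(1+\tfrac12\bar\gamma)+\tfrac12(\bar\gamma-\gamma_0)^2.$$
So $1-\bar\gamma\le P_k$. ∎

**Proposition 2.** *Assume $\mathcal U$ and $\mathcal B$. A critical point of $L$ that has a row with at least two nonzero entries is a strict saddle.*

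*Proof.* Call such a row *mixed*. Among the nonzero entries of all mixed rows, choose $(j,k)$ to minimize $c_{jk}/\mu_j$. Put
$$P=P_{jk}\in(0,1),\qquad D=\sum_{b\ne k}D_{jb}>0.$$

Since $q$ is strictly decreasing, $|w_{jk}|$ is maximal in its row. Also $D_{jb}/P_{jb}=\mu_j/c_{jb}-1$ is largest at $b=k$, so
$$PD\le(1-P)D_{jk}.\tag{10}$$
If $l\ne j$ and $w_{lk}\ne0$, then $0<P_{lk}<1$, so row $l$ is mixed. The choice of $(j,k)$ therefore gives
$$\sum_{l\ne j}w_{lk}^2\mu_l\le\frac{\mu_j}{c_{jk}}\sum_{l\neq j}P_{lk}=\frac{\mu_j}{c_{jk}}(1-P).\tag{11}$$

Let $\mathbf e_k$ be the $k$th coordinate vector, and take
$$\Delta_j=w_{jk}\mathbf e_k-Pw_j,\qquad\Delta_l=-t\,\frac{w_{lk}}{w_{jk}}\,w_j\quad(l\ne j).$$
Because $WV^T=I$, the second sum in (9) equals $-2t(1-P)$.

For row $j$, use (7), Lemma 2 and (10), in that order:
$$\begin{aligned}\Delta_j^T\nabla^2F(w_j)\Delta_j&\le P(1-P)-(1-P)^2G_{jk}-P^2\sum_{b\ne k}G_{jb}\\&\le P(1-P)-(1-P)\big[(1-P)^2D_{jk}+P^2D\big]\\&\le P(1-P)(1-D).\end{aligned}$$

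For the other rows, use $\tilde c_{lk}\le c_{lk}$ and $\tilde c_{lb}\le\mu_l$. By (11) and the identity $\mu_j\sum_{b\ne k}w_{jb}^2=1-P+D$,
$$\sum_{l\ne j}\Delta_l^T\nabla^2F(w_l)\Delta_l\le t^2\Big[1-P+\frac{\sum_{b\ne k}w_{jb}^2}{w_{jk}^2}\sum_{l\ne j}w_{lk}^2\mu_l\Big]\le t^2(1-P)\frac{1+D}P.$$

With $t=P/(1+D)$, the three contributions give
$$Q(\Delta)\le P(1-P)\Big[1-D-\frac1{1+D}\Big]=-\frac{P(1-P)D^2}{1+D}<0.\qquad∎$$

### 2.3 Mixing densities that satisfy condition $\mathcal B$

A dot denotes the derivative $u\,d/du$. Thus $\dot q=-\xi q$ and $\dot\eta=\eta(1-\xi)$.

For $t_\nu$ shocks with $\nu>2$, put $\nu'=\nu-2$. The density of $\tau$ is proportional to $\tau^{-\nu/2-1}e^{-\nu'/(2\tau)}$. Integrating the derivative of $\tau^{1-\nu/2}e^{-\nu'/(2\tau)-u\tau}$ gives
$$\nu'(1-q)=2u\,\frac{E\tau^2e^{-u\tau}}{Ee^{-u\tau}}=2u(q^2-q').\tag{12}$$
Consequently
$$\gamma=\nu'-\frac{2\eta q}{1-q}\in(0,\nu'),\qquad\xi=\frac{\nu'}{2q}-\frac{\nu'}2-\eta=\frac{\gamma\eta}{\nu'-\gamma}.\tag{13}$$

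**Proposition 3.** *Condition $\mathcal B$ holds for $t_\nu$ shocks with $\nu\ge4$, and for Laplace and logistic shocks.*

*Proof.* **Part I: (B1) for Student's $t$.** With $z=\sqrt{2\nu'u}$, the transform $Ee^{-u\tau}$ is proportional to $z^{\nu/2}K_{\nu/2}(z)$, where $K_{\nu/2}$ is the modified Bessel function. Its standard expansion gives
$$\eta=\frac z2\,\frac{K_{\nu/2-1}(z)}{K_{\nu/2}(z)}=\frac z2-\frac{\nu-1}4+O(z^{-1}).$$
By (13), $\xi(0+)=0$ and $\xi(\infty)=1/2$. Differentiating (13) gives $\dot\xi=\nu'\xi/(2q)-\eta(1-\xi)$. At a zero of $\dot\xi$ we therefore have $\eta(1-\xi)>0$ and
$$\ddot\xi=\eta(1-\xi)(2\xi-1).$$
So $\xi$ has no local maximum above $1/2$ and no local minimum below $1/2$. Given its limits, it is at most $1/2$ and nondecreasing.

**Part II: (B2) for Student's $t$.** From (13),
$$\dot\eta=\eta-\frac{\gamma\eta^2}{\nu'-\gamma},\qquad\dot\gamma=2\gamma\eta-(\nu'-\gamma)\Big(1-\frac\gamma2\Big).$$
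Take $\gamma_0=3/4$. We must show that $H=\eta+\frac54\gamma-\frac{41}{32}$ is nonnegative. Since $H\to\infty$ as $u\to\infty$, it is enough to show that $\dot H<0$ wherever $H=0$.

At such a point $\eta=(41-40\gamma)/32$ and $0<\gamma<41/40$, and
$$\dot H=\eta\Big(1+\frac52\gamma\Big)-\frac{\gamma\eta^2}{\nu'-\gamma}-\frac58(\nu'-\gamma)(2-\gamma).$$
We have $\eta\le\frac23(2-\gamma)$. For $\nu'\ge2$, the partial derivative of the right side in $\nu'$ is thus at most $\frac49\gamma-\frac58(2-\gamma)<0$. Replacing $\nu'$ by 2 gives
$$(2-\gamma)\dot H\le\frac{35}{16}\gamma(2-\gamma)^2-\frac{273}{1024}\gamma-\frac{39}{16}.$$
This cubic is increasing on $[0,3/5]$. On $[3/5,2]$, the bound $\gamma(2-\gamma)^2\le32/27$ shows that it is at most
$$\frac{70}{27}-\frac{819}{5120}-\frac{39}{16}<0.$$

**Part III: Laplace and logistic shocks.** For Laplace shocks, $Ee^{-u\tau}=1/(1+u)$. For logistic shocks, $Ee^{-u\tau}=z/\sinh z$ with $z=\sqrt{6u}$. In both cases $\tau$ is a sum of independent exponential variables whose means $a_l$ add to 1. With $o_l=a_lu/(1+a_lu)$,
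$$1-\frac\gamma2=\frac{\sum_la_lo_l^2}{\sum_la_lo_l}\le\sum_lo_l=\eta.$$
This is (B2) with $\gamma_0=0$.

In the Laplace case $\xi=u/(1+u)$, so (B1) holds. In the logistic case $\eta/z=(\coth z-1/z)/2$ has positive derivative, so $\xi<1/2$. Direct calculation gives $\xi=\frac32+\eta-\frac3{2q}$. At a zero of $\dot\xi$ it follows that $\ddot\xi=\eta(1-\xi)(1-2\xi)>0$. Thus $\xi$ has no local maximum. Since $\xi(0+)=0$, it is nondecreasing. ∎

*Proof of Theorem 2.* Combine Lemma 1 with Propositions 2 and 3. ∎

### 2.4 Spurious minima

*Proof of Theorem 3.* We keep the notation of Section 2.2. For the fitted $t_\nu$ density, $m(s)=(\nu+1)e^{-\sqrt{2\nu s}}$.

Let $r$ be a large prime power, and first take $d=r^2+r+1$. Let $N$ be the incidence matrix of a projective plane of order $r$, and let $J=\mathbf 1\mathbf 1^T$. Then $NN^T=N^TN=rI+J$. Constants below do not depend on $r$. Matrix norms are Frobenius norms unless stated otherwise.

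**Part I: A critical point.** For $t\in[0,1]$, put
$$W=\alpha N-\alpha_0(J-N),\qquad\alpha_0=t\alpha/r.$$
All rows share the same $M$ and $\mu$. Write $c_1,\tilde c_1$ for the coefficients at incidences, and $c_0,\tilde c_0$ for those elsewhere. By (8), there is a unique $\alpha>0$, continuous in $t$, for which every row has $\sum_bP_b=1$.

The matrix of row gradients is $V=\alpha c_1N-\alpha_0c_0(J-N)$. The diagonal entries of $WV^T$ equal 1. Any two lines meet in one point, so each off-diagonal entry equals
$$\alpha^2\big[(1-t)(c_1-tc_0)-t^2c_0/r\big].$$
This is positive at $t=0$ and negative at $t=1$. Fix a root $t$. Then $V=W^{-T}$, and $W$ is critical.

Put $\bar c=(\alpha c_1+\alpha_0c_0)/(\alpha+\alpha_0)$, so that $c_1\le\bar c\le c_0$. The identity $WV^T=I$ shows that $V$ acts on $\mathbf 1^\perp$ as $\sqrt{\bar c/r}\,N$.

Also $W\mathbf 1=\sigma\mathbf 1$ with $\sigma=(r+1)\alpha-r^2\alpha_0>0$. Hence $V\mathbf 1=\sigma^{-1}\mathbf 1$, and
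$$\sigma^{-1}=(r+1)\alpha c_1-r^2\alpha_0c_0\le c_0\sigma.$$
We have shown that
$$\sigma^{-2}\le c_0,\qquad\|V\|_{\mathrm{op}}^2\le c_0\le\mu.\tag{14}$$

**Part II: Estimates.** We have
$$(r+1)\varphi(1)\min\{s\alpha^2,1\}\le\Phi(s)\le(r+2)\alpha^2s.$$
Since (8) equals 1 and $m(0)>1$, it follows that $\alpha^2\asymp1/r$. Thus $e^{-Cs}m\le M\le m$.

By (12), $1-q(u)\sim Cu^{\nu/2-1}$ as $u\to0$. Set $\epsilon=r^{-(\nu/2-1)}$, and note that $1/r\le\epsilon^2$. Using $0<\gamma<\nu-2$, we obtain
$$\mu-c_1\asymp\epsilon,\quad\mu-\tilde c_1=O(\epsilon),\quad\mu-\tilde c_0=O(\epsilon^3),\quad\bar c-c_1=O(\epsilon^3).\tag{15}$$

The decisive estimate is
$$\mu\tilde c_1-c_1^2\ge c\epsilon^2.\tag{16}$$
Suppose first that $\nu<3$, and put $x=1-c_1/\mu$. Then $\tilde c_1/\mu\ge1-(\nu-1)x$, so the left side of (16) is at least $\mu^2\{(3-\nu)x-x^2\}$.

For $\nu=3$ we have $q(u)=1/(1+\sqrt{2u})$, and so $q+2uq'=q^2$. The left side of (16) is then $\mu^2$ times the variance of $q(s\alpha^2)$ under the density $M/\mu$. That variance is of order $\alpha^2\asymp\epsilon^2$.

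**Part III: The Hessian.** Let $\mathcal T$ be the space of matrices $\Delta'+\Delta''$ with entries of the form
$$\Delta'_{jb}=(x_j+y_b)w_{jb},\qquad\Delta''_{jb}=x'_j+y'_b.$$
Its orthogonal complement consists of the matrices whose parts on and off the incidences both have zero row and column sums.

The second sum in (9) is $\langle\Delta,V\Delta^TV\rangle$. The map $\Delta\mapsto V\Delta^TV$ preserves $\mathcal T$, and so does restriction to the incidences. The form $R(\Delta)=\sum_jR(\Delta_j)$ is positive semidefinite and vanishes on $\mathcal T^\perp$. We may therefore treat $\mathcal T^\perp$ and $\mathcal T$ separately.

*The space $\mathcal T^\perp$.* Here $V\Delta^TV=\bar c\,\mathcal I\Delta$, where $\mathcal I\Delta=N\Delta^TN/r$ is a self-adjoint involution.

Suppose that $\Delta$ is supported on the incidences and that $N_{jb}=1$. The incidence graph has no four-cycle. So $(N\Delta^TN)_{jb}$ equals the sum of row $j$, plus the sum of column $b$, minus $\Delta_{jb}$. The part of $\mathcal I\Delta$ on the incidences is therefore $-\Delta/r$.

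It follows that $\mathcal T^\perp$ splits into orthogonal planes $\operatorname{span}\{\Delta,\mathcal I\Delta\}$ and an invariant remainder supported off the incidences. On the remainder, $Q(\Delta)\ge(\tilde c_0-\bar c)\|\Delta\|^2$, and $\tilde c_0>\bar c$ by (15). On each plane, $Q$ has matrix
$$\begin{pmatrix}\tilde c_1-\bar c/r&\bar c\sqrt{1-r^{-2}}\\\bar c\sqrt{1-r^{-2}}&\tilde c_0+\bar c/r\end{pmatrix}.$$
Its trace is positive. By (15) and (16), its determinant is
$$\tilde c_1\tilde c_0-\bar c^2-\bar c(\tilde c_0-\tilde c_1)/r=\mu\tilde c_1-c_1^2+O(\epsilon^3)>0.$$

*The space $\mathcal T$.* The nontrivial singular values of $N$ equal $\sqrt r$. So the mean square of an array $x_j+y_b$ over the incidences is within a factor 2 of its mean square over all pairs. Writing $\circ$ for the entrywise product, we get
$$\|\Delta'\circ(J-N)\|^2\le\frac Cr\|\Delta'\|^2,\qquad\|\Delta''\circ N\|^2\le\frac Cr\|\Delta''\|^2,\qquad R(\Delta'')\le\frac Cr\|\Delta''\|^2.\tag{17}$$
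For the third bound, apply Cauchy–Schwarz separately on and off the incidences, and use $r^2\alpha_0^2\le C/r$.

The matrix $V\Delta'^TV$ has entries $c_{jb}\Delta'_{jb}$. So the bilinear form $Q(\Delta',\cdot)$ is given, row by row, by $\nabla^2F+\operatorname{diag}(c_b)$. To bound this matrix, use
$$R(x)\le2\sum_bx_b^2\int sq_b\Phi'M,\qquad c_b+\tilde c_b=2\int(sq_b)'M.$$
Integration by parts then gives
$$x^T\{\nabla^2F+\operatorname{diag}(c_b)\}x\ge\sum_bx_b^2\int\sqrt{2\nu s}\,q_bM\ge c|x|^2.$$
Hence $Q(\Delta')\ge c\|\Delta'\|^2$. By (17) and the boundedness of $R$, we also have $|Q(\Delta',\Delta'')|\le Cr^{-1/2}\|\Delta'\|\|\Delta''\|$.

Next write $\Delta''=x\mathbf 1^T+\mathbf 1y^T+x_0J$, with $x,y\perp\mathbf 1$. By (14),
$$\langle\Delta'',V\Delta''^TV\rangle=2\sigma^{-1}d\,x^TVy+x_0^2\sigma^{-2}d^2\ge-\sqrt{c_0\bar c}\,\|\Delta''\|^2.$$
By (15) and (17), it follows that
$$Q(\Delta'')\ge\big(\tilde c_0-\sqrt{c_0\bar c}-C/r\big)\|\Delta''\|^2\ge c\epsilon\|\Delta''\|^2.$$
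Since $r^{-1/2}\le\epsilon$, these bounds combine to give
$$Q(\Delta'+\Delta'')\ge c\|\Delta'\|^2-2C\epsilon\|\Delta'\|\|\Delta''\|+c\epsilon\|\Delta''\|^2.$$
This is positive definite for large $r$. So $W$ is a nondegenerate minimum.

**Part IV: All larger dimensions.** Fix one such $W$. In any larger dimension, the block diagonal matrix $\operatorname{diag}(W,w_*I)$ is critical. Its Hessian splits into the two diagonal blocks and a form in the two off-diagonal blocks $\Delta^{12}$ and $\Delta^{21}$. The diagonal blocks are positive definite by Part III and Lemma 1.

Let $\mu_*>w_*^{-2}$ be the value of $\mu$ for a row of $w_*I$. The remaining form is at least
$$\mu\|\Delta^{12}\|^2+\mu_*\|\Delta^{21}\|^2-2\|V\|_{\mathrm{op}}w_*^{-1}\|\Delta^{12}\|\|\Delta^{21}\|,$$
which is positive definite by (14). ∎

*Proof of Theorem 1.* Propriety is part of Proposition 1. If $\nu\ge4$, Theorem 2 verifies the hypothesis of Proposition 1(a). If $2<\nu\le3$ and $d$ is large, Lemma 1 and Theorem 3 provide nondegenerate minima in two different orbits, so Proposition 1(b) applies. ∎

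## Appendix

**The row distribution.** Let $S$ be positive definite, let $\tilde v\ne0$, and let $n'\ge2$. Suppose that $\theta'\in\mathbb R^{d+p}$ has density proportional to $|\tilde v^T\theta|^{n'}e^{-\theta^TS\theta/2}$. Put $u=S^{-1/2}\tilde v/|S^{-1/2}\tilde v|$. Then $X=S^{1/2}\theta'$ has the law of
$$\pm\sqrt{\chi^2_{n'+1}}\;u+(I-uu^T)G,$$
where the uniform sign, the chi-squared variable and the standard normal vector $G$ are independent.

**Dependence on the direction.** Let $u$ move at unit speed in a direction $u_\perp$ orthogonal to it. The score of the law of $X$ is $n'(u_\perp^TX)/(u^TX)$, whose second moment is $n'^2/(n'-1)$. So, for a common $S$, the laws corresponding to unit vectors $u$ and $u'$ are within $C\sqrt{n'}\,|u-u'|$ in total variation.
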